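# Consistency of generative adversarial mediation networks: A direct proof and a correction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional generative adversarial networks; Mediation analysis; Treatment effects; Consistency; Total variation

## Abstract

The generative adversarial mediation network (GAMN) of Zhang, Lin, Song and Ning estimates treatment effects with a generator that is linear in the treatment. Its main theorem asserts convergence in total variation, weak convergence, and consistency of the estimated effect. This paper replaces the original excess-risk argument by one scalar inequality. We consider a bounded, identified, partially linear model with a conditional density, and growing ReLU networks of controlled size above a fixed minimal depth and width. Weak convergence and consistency of the effect then follow without the original continuity and density-ratio assumptions. Convergence in total variation is proved under one added condition, that the discriminator be large enough relative to the generator. Some addition is needed: under the original assumptions, the total variation claim can fail for approximate minimizers, and for exact minimizers over restricted network classes.

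## 1. Introduction

Causal mediation analysis separates the direct effect of a treatment from the effect transmitted by a mediator. GAMN [1] fits one conditional generative adversarial network (GAN) to the mediator and another to the outcome, and reads both effects from linear coefficients of the generators. Related models treat individualized [2] and high-dimensional [3] mediation. The justification of GAMN is Theorem 1 of [1], whose proof bounds a Jensen–Shannon (JS) divergence using three lemmas of Zhou et al. [4].

Another line of work views adversarial training as moment matching [5–7]. Closest to our argument, Kunkel and Trabs [8] bound the GAN objective above and below by Wasserstein distances when the discriminators are Lipschitz. It is also known that small discriminators can be fooled by distant distributions [9,10]. Stronger guarantees are available when the discriminator is tailored to the generator, for example to an invertible one [11].

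This paper applies the moment-matching view to GAMN. Weak convergence and consistency of the effect follow from one inequality and one short approximation lemma. They need only a bounded, identified, partially linear model with a conditional density, and growth conditions on each network separately. For total variation, we add an explicit comparison between the two network sizes and construct the required discriminator. We do not prove the total variation claim as printed, and we show that the printed assumptions do not imply it in general.

Section 2 describes the framework and the existing proof. Section 3 presents the tools and the key inequality. Section 4 states the theorem, Section 5 gives the counterexample, and Section 6 concludes. The theorem is proved in the Appendix.

## 2. Framework and existing proof

Let $V=(X,T)\in\mathcal X\times\mathcal T\subseteq\mathbb R^d\times\mathbb R^r$ with $\mathbb E|T|^2<\infty$, and let $Y$ be real. This covers both blocks of GAMN: in the mediator block $Y$ is the mediator, and in the outcome block $T$ includes the mediators. The noise $Z$ is independent of $(V,Y)$, and is either standard Gaussian on $\mathcal Z=\mathbb R^m$ or uniform on $\mathcal Z=[0,1]^m$. The sample consists of $n$ independent copies $(V_i,Y_i,Z_i)$.

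Write $P$ for the law of $(V,Y)$ and $Q_G$ for the law of $(V,G(Z,V))$. We use $Pf=\int f\,dP$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Generators have the form

$$G(z,x,t)=g(z,x)+\beta^\top t. \tag{1}$$

Discriminators have a sigmoid output, which we write as $D=(1+\tanh f)/2$. Here $g$ and $f$ are ReLU networks, and $\mathcal G_n$ and $\mathcal F_n$ denote the classes of admissible $G$ and $f$. After adding $\log4$, the training objective of [1] is

$$\mathcal L_n(G,f)=\frac1n\sum_{i=1}^n\Big[\log\big(1+\tanh f(V_i,Y_i)\big)+\log\big(1-\tanh f(V_i,G(Z_i,V_i))\big)\Big].$$

Put $J_n(G)=\sup_{f\in\mathcal F_n}\mathcal L_n(G,f)$. Taking $f=0$ shows $J_n\ge0$. The estimator $\hat G=\hat g+\hat\beta^\top t$ is any measurable choice in $\mathcal G_n$ with

$$J_n(\hat G)\le\inf_{G\in\mathcal G_n}J_n(G)+o_P(1). \tag{2}$$

This includes the exact minimizers considered in [1].

Zhang et al. assume that the target generator is continuous. They also impose a density-ratio condition, their A.2. In its strongest reading, it says that the optimal discriminator $p/(p+q_G)$ is bounded away from $0$ and $1$ on the support of $P$, uniformly over the generator class.

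Their proof passes from total variation to JS divergence by Pinsker's inequality and splits the divergence into six terms. These reduce to a discriminator approximation error $\Delta_1$, a sampling error $\Delta_2$ and a generator approximation error $\Delta_3$, which are treated with Lemmas B.1–B.3 of [4]. We use none of these steps.

## 3. Methodology

### 3.1. A brief review of standard tools

**Elementary networks.** One-hidden-layer ReLU networks approximate every continuous function uniformly on compact sets [12]. By Lusin's theorem, they also approximate every measurable function in probability. Call $\varphi\circ a$ *elementary* if $a$ is such a network and $\varphi:\mathbb R\to\mathbb R$ is continuous and piecewise linear with finitely many pieces.

An elementary function of $\nu$ variables is computed by two sufficiently wide hidden layers. It is also computed by a sufficiently deep network of width $2\nu+3$. To see this, evaluate one unit of $a$ per layer, while $2\nu+2$ units carry the positive and negative parts of the input and of the running sum. Then do the same for $\varphi$. This is the register construction of [13]. Surplus layers simply carry the output.

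**A uniform law.** For a ReLU architecture with $s$ parameters and $\ell$ layers, the sets $\{u>c\}$, where $u$ is a network and $c\in\mathbb R$, have VC dimension $O(s\ell\log s)$ [14]. Over sets of VC dimension $v$, the expected maximal difference between empirical and true probabilities is $O(\sqrt{v\log n/n})$ [15]. Integrating over level sets gives, for any continuous nondecreasing $\psi:\mathbb R\to[-1,1]$ and any i.i.d. inputs $\xi_i$,

$$\mathbb E\sup_u\Big|\frac1n\sum_{i=1}^n\psi(u(\xi_i))-\mathbb E\psi(u(\xi_1))\Big|\le C\sqrt{\frac{s\ell\log s\,\log n}{n}}, \tag{3}$$

where $C$ is universal.

**Log-concavity.** Marginals of an integrable log-concave function are log-concave [16]. This fact is needed only for total variation.

### 3.2. The key inequality

Since $\log(1+\tanh u)=u-\log\cosh u$, every real $u$ satisfies

$$u-u^2/2\ \le\ \log(1+\tanh u)\ \le\ \tanh u. \tag{4}$$

Define the empirical moment difference

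$$\delta_n(G,f)=\frac1n\sum_{i=1}^n\big[f(V_i,Y_i)-f(V_i,G(Z_i,V_i))\big].$$

If $f\in\mathcal F_n$ and $|f|\le1$, the left side of (4) gives $\mathcal L_n(G,sf)\ge s\,\delta_n(G,f)-s^2$. Rescaling the output layer keeps a network in its class, so we may take $s=\delta_n(G,f)/2$. Thus

$$|\delta_n(G,f)|\le2\sqrt{J_n(G)}\qquad(f\in\mathcal F_n,\ |f|\le1). \tag{5}$$

The right side of (4) gives $\mathcal L_n(G,f)\le\delta_n(G,\tanh f)$. Let $\gamma_n$ be the bound in (3) for $\mathcal F_n$. Applying (3) to the real and to the generated sample, we obtain for every nonrandom $G$

$$\mathbb EJ_n(G)\le\sup_{f\in\mathcal F_n}(P-Q_G)(\tanh f)+2\gamma_n\le2\,\mathrm{TV}(P,Q_G)+2\gamma_n. \tag{6}$$

By (6), one good generator makes the minimal loss small. By (5), the fitted generator then nearly matches every empirical moment given by a discriminator with $|f|\le1$.

## 4. Theoretical view

We keep the labels of [1]. Assumption A.2 is not needed, and B.3 is new.

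**A.1** $Y$ has a conditional Lebesgue density given $V$. Moreover, $P=Q_{G^*}$ for a measurable $G^*=g^*(z,x)+\beta^{*\top}t$ with $|G^*|\le B$ on $\mathcal Z\times\mathcal X\times\mathcal T$.

**A.3** The effect is identified: $\Sigma=\mathbb E\,\mathrm{Cov}(T\mid X)$ is nonsingular.

**B.1** $\mathcal G_n$ consists of all generators (1) bounded by $B$ on $\mathcal Z\times\mathcal X\times\mathcal T$, where $g$ is fully connected with $H$ hidden layers, width $W$ and $S$ parameters. $\mathcal F_n$ consists of all fully connected networks with corresponding sizes $\tilde H,\tilde W,\tilde S$.

**B.2** $HW\to\infty$ and $SH\log S\log n/n\to0$, and likewise for $\tilde H,\tilde W,\tilde S$. For large $n$, each network has at least two hidden layers and width at least $2\nu+3$, where $\nu$ is its input dimension.

**B.3** $\tilde H\ge H+3$ and $\tilde W/(W+1)^{2mH}\to\infty$.

The densities and the partially linear model in A.1 are standing assumptions in Section 4 of [1]. Condition A.3 makes precise the requirement there that the treatment contrast be well defined. For binary $T$, it says that both treatments can occur on a set of covariates of positive probability.

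In B.2 we correct the misprint $HW\to0$ and specify a minimal architecture. Some minimum is unavoidable, since a network of width one has at most three affine pieces however deep it is. Conditions B.2 and B.3 are compatible: take $H=2$, $\tilde H=5$, $W\asymp n^{1/(13m)}$ and $\tilde W\asymp n^{1/3}$.

**Theorem 1.** *Assume A.1, A.3, B.1 and B.2, and let $\hat G$ satisfy (2).*

*(a) $Q_{\hat G}\chi\xrightarrow{p}P\chi$ for every bounded continuous $\chi$, and $\hat\beta\xrightarrow{p}\beta^*$. In particular, for $t_0,t_1\in\mathcal T$ and any number $N_g$ of noise draws,*

$$\frac1{nN_g}\sum_{i=1}^n\sum_{j=1}^{N_g}\big[\hat G(Z_j,X_i,t_1)-\hat G(Z_j,X_i,t_0)\big]\xrightarrow{p}\beta^{*\top}(t_1-t_0),$$

*which is the contrast $\mathbb E(Y\mid X,T=t_1)-\mathbb E(Y\mid X,T=t_0)$.*

*(b) If B.3 also holds, then $\mathbb E\,\mathrm{TV}(P,Q_{\hat G})\to0$.*

**Proof.** See Appendix. ◆

**Remark on the simplification.** The proof uses no JS divergence, optimal discriminator, Pinsker inequality or approximation rate. The fitted generator need not have a density. Its only external inputs are the standard facts of Section 3.1, none of which concerns GANs.

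**Remark on restricted classes.** One may shrink $\mathcal G_n$, for example to enforce A.2. The proof is unchanged provided that $\inf_{G\in\mathcal G_n}\mathrm{TV}(P,Q_G)\to0$ still holds, and this is plainly necessary for (b). One may also restrict $\mathcal F_n$ by $|f|\le\tilde B$ for any $\tilde B\ge1$.

## 5. A counterexample

Let $X,Y,Z$ be uniform on $[0,1]$ and let $T$ be Bernoulli$(1/2)$, all independent. Then A.1 and A.3 hold with $B=1$ and the continuous generator $G^*=z$. Take

$$H=2,\qquad W=2k_n,\qquad k_n=\lceil n^{1/3}\rceil,\qquad \tilde H=5,\qquad \tilde W=\lceil\log n\rceil,$$

so that B.2 holds.

For $0<\eta\le1/2$, consider the density that alternates between $1+\eta$ and $1-\eta$ on $2k$ equal subintervals of $[0,1]$. Its quantile function $g_{k,\eta}(z)$ is a combination of $2k$ ReLU units. Used as a generator, it has total variation error $\eta/2$. Its optimal discriminator lies in $[2/5,2/3]$, so it satisfies A.2. Put $G_n^\circ=g_{k_n,1/2}$.

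**Proposition 1.** *In this example $\mathrm{TV}(P,Q_{G_n^\circ})=1/4$ for all $n$. Nevertheless:*

*(i) $G_n^\circ$ satisfies (2) for the full classes in B.1.*

*(ii) With probability tending to one, $G_n^\circ$ is the unique exact minimizer over a subclass of $\mathcal G_n$ that satisfies A.2 and approximates $P$ in total variation.*

*(iii) Suppose instead that the discriminators have width $\ell_n$ and parameters in $\ell_n^{-1}\mathbb Z\cap[-\ell_n,\ell_n]$, where $\ell_n\to\infty$ slowly enough. With probability tending to one, $G_n^\circ$ is an exact minimizer over every generator class containing it.*

**Proof.** (i) The distribution function generated by $G_n^\circ$ is within $1/(4k_n)$ of the uniform one. For $f\in\mathcal F_n$, the function $f(v,\cdot)$ has at most $(\tilde W+1)^5$ affine pieces, so $\tanh f(v,\cdot)$ has variation at most $2(\tilde W+1)^5$. Integration by parts and (6) give

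$$\mathbb EJ_n(G_n^\circ)\le\frac{(\tilde W+1)^5}{2k_n}+2\gamma_n=O(n^{-1/4}).$$

Since $J_n\ge0$, (2) follows.

(ii) Use the class $\{G_n^\circ,G_n'\}$, where $G_n'=g_{1,\eta_n}$ and $\eta_n=1/\log n$. Let $f$ be $y$ clipped to $[0,1]$. Then $\delta_n(G_n',f)=\eta_n/4+O_P(n^{-1/2})$. By (5), $J_n(G_n')\ge(1+o_P(1))\eta_n^2/64$, which exceeds $J_n(G_n^\circ)$ with probability tending to one.

(iii) First fix $\ell$, so that there are finitely many discriminators. Since $G_n^\circ\to G^*$ uniformly, each satisfies

$$\mathcal L_n(G_n^\circ,f)\xrightarrow{p}-2P(\log\cosh f).$$

The limit is negative unless $f$ vanishes on the support of $P$, in which case $\mathcal L_n(G_n^\circ,f)=0$. Hence $\Pr\{J_n(G_n^\circ)=0\}\to1$ for each $\ell$, and therefore also along a slowly increasing sequence $\ell_n=O(\log n)$. No generator has loss below zero. ◆

The example locates the gap in [1]. Equation (54) there asserts $\mathbb E\Delta_1\to0$, but the optimal discriminator changes with $n$ and can oscillate too fast for $\mathcal F_n$ to follow. The example also shows that uniform convergence of generators does not imply convergence in JS divergence, an implication used there to control $\Delta_3$.

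## 6. Conclusion

For a bounded, identified, partially linear model with a conditional density, inequality (4) and standard network facts give weak convergence and consistent treatment effects under B.1 and B.2. Adding B.3 gives convergence in total variation.

Three limitations remain. First, B.3 is sufficient, but we do not claim that it is sharp. Second, architectures below the minimum in B.2 are not covered. Third, Proposition 1 does not decide whether exact minimizers over both unrestricted classes converge in total variation without B.3. In that setting the uniform version of A.2 is false, because the class contains constant generators.

## Appendix

The first lemma builds on the correspondence between histograms and piecewise linear maps; see [17].

**Lemma 1.** *Under A.1, B.1 and B.2, there are nonrandom $\bar G_n\in\mathcal G_n$ with $\mathrm{TV}(P,Q_{\bar G_n})\to0$.*

**Proof.** For almost every $x$, the variable $g^*(Z,x)$ has a density $\rho_x$ on the compact interval

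$$\Lambda=\{u:|u+\beta^{*\top}t|\le B\text{ for all }t\in\mathcal T\}.$$

Fix $\varepsilon>0$. A countable family of positive step densities is dense among the densities on $\Lambda$. Hence there are finitely many of them, $\rho^1,\dots,\rho^k$, and a measurable index $j(x)$ with $\mathbb E\,\mathrm{TV}(\rho_X,\rho^{j(X)})<\varepsilon$. Also choose a variable $U$ with a step density on some $[-L,L]$, whose law is within $\varepsilon$ in total variation of that of the first noise coordinate $Z^{(1)}$.

The distribution function $F_U$ and the quantile functions $F_j^{-1}$ of the $\rho^j$ are piecewise linear. Interpolating across the gaps, choose one continuous piecewise linear $\varphi:\mathbb R\to\Lambda$ with

$$\varphi(u+3Lj)=F_j^{-1}(F_U(u))\qquad(|u|\le L,\ 1\le j\le k).$$

Then $\varphi(U+3Lj)$ has density $\rho^j$.

Approximate $3Lj(X)$ in probability by a one-hidden-layer network $a(X)$. Translation is continuous in $L^1$, so we can make the conditional laws of $Z^{(1)}+a(X)$ and $Z^{(1)}+3Lj(X)$ given $X$ differ by less than $\varepsilon$ in mean total variation. Applying $\varphi$ cannot increase total variation. Therefore

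$$G=\varphi\big(z^{(1)}+a(x)\big)+\beta^{*\top}t$$

satisfies $\mathrm{TV}(P,Q_G)<3\varepsilon$. It is bounded by $B$ and its nonlinear part is elementary. Since $\max(H,W)\to\infty$, it belongs to $\mathcal G_n$ for all large $n$. ◆

**Proof of Theorem 1(a).** By (2), (6) and Lemma 1,

$$0\le J_n(\hat G)\le J_n(\bar G_n)+o_P(1)=o_P(1). \tag{7}$$

Fix an elementary $f$ with $|f|\le1$. It eventually belongs to $\mathcal F_n$, so $\delta_n(\hat G,f)\xrightarrow{p}0$ by (5). The functions $f(v,G(z,v))$, $G\in\mathcal G_n$, share an architecture with $O(S)$ parameters and $O(H)$ layers. Apply (3) to them, with $\psi$ the clipping map to $[-1,1]$, and apply the law of large numbers to the real sample. This gives

$$(Q_{\hat G}-P)f\xrightarrow{p}0. \tag{8}$$

Both laws have the same $V$-marginal and are carried by $|y|\le B$. Thus (8) is preserved under scalar multiples and under limits in the seminorm $\mathbb E\sup_{|y|\le B}|f(V,y)|$. It therefore holds for every bounded continuous function: approximate on a large compact set by a one-hidden-layer network, and clip. This proves weak convergence.

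Approximating $w$ in $L^1$ by bounded continuous functions extends (8) to $y\,w(v)$ for every integrable $w$. Following Robinson [18], take $w(V)=T-\mathbb E(T\mid X)$, coordinatewise. It is orthogonal to every bounded function of $(Z,X)$, and $\mathbb E[w(V)T^\top]=\Sigma$. Hence

$$\Sigma(\hat\beta-\beta^*)=(Q_{\hat G}-P)(y\,w)\xrightarrow{p}0.$$

By A.3, $\hat\beta\xrightarrow{p}\beta^*$. Finally, each summand in the displayed average of Theorem 1 equals $\hat\beta^\top(t_1-t_0)$. ◆

For (b), we build a discriminator from copies of the generator. The construction combines histogram approximation of unimodal mixtures, as in [19], with the Scheffé sets of minimum distance estimation [15,20].

**Lemma 2.** *Under A.1 and B.1–B.3, there are numbers $e_n\to0$ such that, for large $n$, every $G\in\mathcal G_n$ admits $f\in\mathcal F_n$ with $0\le f\le1$ and*

$$\mathrm{TV}(P,Q_G)\le(P-Q_G)f+e_n.$$

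**Proof.** Put $N=(W+1)^{mH}$. By B.3, choose integers $R\to\infty$ with $R^5N^2=o(\tilde W)$, and set $K=R^2N$ and $k=RK$. Partition $[-B,B]$ into $K$ intervals $I$ of length $h=2B/K$, each closed on the right. For a measure $\mu$, let $\mu^h$ be the function equal to $\mu(I)/h$ on each $I$.

Write $P_v,Q_v$ for the conditional laws of the response under $P,Q_G$, and $p_v$ for the density of $P_v$. Put $d_I(v)=P_v(I)-Q_v(I)$. All $o(1)$ terms below are uniform in $G$.

*Step 1: the intervals detect total variation.* A collection of $W$ hyperplanes cuts a convex subset of $\mathbb R^m$ into at most $(W+1)^m$ parts. By induction on the layers, $G(\cdot,v)$ is affine on each of at most $N$ convex polyhedra that partition $\mathcal Z$ up to null sets. The noise density restricted to each is log-concave. Thus $Q_v$ is a sum of at most $N$ measures $\mu_j$, each of which is a point mass or has a log-concave density $q_j$. Set $q_j=0$ for a point mass. Then

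$$\int(\mu_j^h\wedge R-q_j)_+\,dy\le2Rh.$$

For a point mass this is immediate. Otherwise the integrand on $I$ is at most the oscillation of $q_j\wedge R$ on $I$, and these oscillations sum to at most $2R$ by unimodality.

Since $Q_v^h\wedge R\le\sum_j(\mu_j^h\wedge R)$, we have pointwise

$$\Big(p_v-\sum_jq_j\Big)_+\le(p_v-R)_++|p_v-P_v^h|+(P_v^h-Q_v^h)_++\sum_j(\mu_j^h\wedge R-q_j)_+.$$

Integrate in $y$ and average over $V$. The left side gives $\mathrm{TV}(P,Q_G)$. The first two terms on the right give $o(1)$, by dominated convergence and the $L^1$ convergence of histograms. The last gives at most $2NRh=4B/R$. Therefore

$$\mathrm{TV}(P,Q_G)\le\mathbb E\sum_I(d_I(V))_++o(1). \tag{9}$$

*Step 2: finitely many noise values select the intervals.* Draw $z_1,\dots,z_k$ independently from the noise law, and put

$$c_I(v)=\sum_{l=1}^k\big[\mathbf 1_I(\bar G_n(z_l,v))-\mathbf 1_I(G(z_l,v))\big].$$

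For each $v$, the variances of $c_I(v)/k$ sum to at most $2/k$. By Cauchy–Schwarz and averaging, we can fix $z_1,\dots,z_k\in\mathcal Z$ so that

$$\mathbb E\sum_I|c_I(V)/k-d_I(V)|\le\sqrt{2K/k}+2\,\mathrm{TV}(P,Q_{\bar G_n})=o(1).$$

Let $A=\bigcup_I\{v:c_I(v)>0\}\times I$. Since $(d_I)_+\le d_I\mathbf 1\{c_I>0\}+|c_I/k-d_I|$, inequality (9) gives

$$\mathrm{TV}(P,Q_G)\le(P-Q_G)(A)+o(1). \tag{10}$$

*Step 3: a discriminator approximates $\mathbf 1_A$.* Each $c_I$ is an integer not exceeding $k$, so

$$\mathbf 1_A(v,y)=\min\Big\{1,\ \sum_I\big(c_I(v)+k\mathbf 1_I(y)-k\big)_+\Big\}.$$

On $[-B,B]$, each $\mathbf 1_I(u)$ is a difference of two steps $\mathbf 1\{u>c\}$. Replace every step, including those inside $c_I$, by the ramp $(\lambda(u-c))_+-(\lambda(u-c)-1)_+$. The resulting $f_\lambda$ takes values in $[0,1]$ and tends to $\mathbf 1_A$ pointwise on $\mathcal X\times\mathcal T\times[-B,B]$ as $\lambda\to\infty$.

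To compute $f_\lambda$, use $H$ layers to run the $2k$ generator copies and carry $(t,y)$. Then use one layer for the ramps, one for the positive parts, and one for the minimum. The width is $O(kW+kK)=O(R^5N^2)=o(\tilde W)$, so $f_\lambda\in\mathcal F_n$ for large $n$. By bounded convergence, some $\lambda$ gives $(P-Q_G)f_\lambda\ge(P-Q_G)(A)-1/n$. Together with (10), this proves the lemma. ◆

**Proof of Theorem 1(b).** Lemma 2 and (5) give

$$\mathrm{TV}(P,Q_{\hat G})\le2\sqrt{J_n(\hat G)}+\sup_{G\in\mathcal G_n}\ \sup_{f\in\mathcal F_n,\,|f|\le1}\big|\delta_n(G,f)-(P-Q_G)f\big|+e_n.$$

The first term is $o_P(1)$ by (7). Under B.3, the compositions $f(v,G(z,v))$ share an architecture with $O(\tilde S)$ parameters and $O(\tilde H)$ layers, so the second term is $o_P(1)$ by (3). Total variation is at most one, so its expectation also tends to zero. ◆
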